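# Threshold Stopping in Sequential Joint Detection and Estimation of a Gaussian Mean: A Necessary and Sufficient Condition for First-Order Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinhard, Fauß and Zoubir proposed to stop a sequential joint detection and estimation procedure once its posterior cost falls to the number of samples taken. We determine for which priors this rule is optimal to first order. The setting is the Gaussian shift-in-mean model in any dimension, with separated hypotheses, arbitrary priors of finite variance, and cost coefficients that grow in a range including fixed ratios.

We prove that the excess cost is of smaller order than the square root of the estimation coefficients if and only if every posterior obeys a Bernstein–von Mises theorem on a random affine subspace. If the Bayes mean-squared error is of exact order $1/n$ under some hypothesis, this is also equivalent to asymptotic optimality. The rule is therefore asymptotically optimal for priors with densities, for priors with densities on manifolds and for spike-and-slab priors. It is not asymptotically optimal for the Cantor prior, which satisfies the assumptions listed by these authors. We also bound, on a logarithmic average, how much any other procedure can gain.

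## 1. Introduction

A receiver that decides which signal is present often has to report its amplitude or position as well. In a sequential setup it also chooses how long to observe, and a good choice depends on the prior of the parameter. Many natural priors have no density. A signal of constant modulus lies on a circle, a sparse channel lies on a union of subspaces, and a superposition of many layered symbols is close to a Cantor distribution.

Optimal stopping rules are expensive to compute. Reinhard, Fauß and Zoubir [1] therefore use a threshold rule, which stops as soon as the posterior cost after $n$ samples is at most $n+1$. Their Theorem 2 states that this rule is asymptotically optimal (AO). They write priors as densities, but their listed assumptions constrain the priors only through variances and supports. We ask how far that theorem extends, and answer the question for the Gaussian shift-in-mean model, which is their first example.

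### 1.1 State-of-the-Art

Optimal sequential procedures for the joint problem were developed in [2, 3], and [4] is a recent overview.

The threshold rule goes back to Bickel and Yahav [5, 6, 7]. They prove asymptotic optimality when $n$ times the posterior risk converges almost surely to a positive limit and has bounded expectation. Woodroofe [8] obtained second-order optimality for conjugate priors. These are sufficient conditions, and in [1] the convergence is obtained from the Bernstein–von Mises theorem. We know of no earlier converse.

Ekström, Karatzas and Vaicenavicius [9] study sequential estimation of a scalar Wiener drift under a general prior and describe the structure of the optimal stopping region. We use vector versions of two facts from their work: a representation of the risk [9, Proposition 3.1] and a monotonicity property of the posterior variance [9, Proposition 2.5].

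For a fixed sample size, Wu and Verdú [10] analyse $n$ times the minimum mean-squared error (MMSE) for discrete, mixed and self-similar priors, and show that it oscillates for the Cantor prior. Pointwise limits of the normalized error are studied in [11]. Neither work concerns stopping rules.

Our method borrows the idea of tangent measures from Preiss [12] and of their distributions from Hochman [13]. The posterior process is the one known as stochastic localization [14].

### 1.2 Contributions and Outline

All results hold under Assumptions G1–G3 of Section 2. They concern the weighted cost by which asymptotic optimality is defined in [1].

The main result, Theorem 1 in Section 3, is a converse to the Bickel–Yahav theory. First-order optimality of the threshold rule forces the rescaled posterior to become a standard Gaussian on an affine subspace. This condition is also sufficient, and the dimension of the subspace may be random.

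Section 4 gives a lower bound for all procedures and an upper bound for the threshold rule, both on a logarithmic average. Section 5 gives examples that attain each bound, and examples for which the rule is not AO. Section 6 concludes, and the lemmas are proved in the appendices.

## 2. Problem Formulation

There are $M\ge2$ hypotheses with prior probabilities $p_m>0$:

$$
\mathrm H_m:\quad X_n\mid\theta\ \overset{\rm iid}{\sim}\ \mathcal N(\theta,I_K),\qquad \theta\sim\pi_m .
$$

A policy consists of a stopping time $\tau$, a decision and an estimate. Under $\mathrm H_m$, let $\alpha^m$ be its error probability. Let $\beta^m$ be its mean-squared error, where the loss is counted only after a correct decision. Its cost is

$$
\mathsf E[\tau]+\sum_m p_m(\lambda_m\alpha^m+\mu_m\beta^m).
$$

### 2.1 Notations and Assumptions

We write $P_m$ and $\mathsf E_m$ for probability and expectation under $\mathrm H_m$. The posterior mean and covariance under $\mathrm H_m$ are $\hat\theta_{m,n}$ and $\Sigma_{m,n}$, and $V_{m,n}=\operatorname{Tr}\Sigma_{m,n}$. The asymptotic parameter is $u\to\infty$.

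- **G1.** Each $\pi_m$ has a finite second moment.
- **G2.** The supports of the priors are at positive distance from each other.
- **G3.** We have $\mu_m=\kappa_m^2u^2$ with fixed $\kappa_m>0$. The $\lambda_m$ are positive continuous functions of $u$ with $\lambda_m/(u\log u)\to\infty$ and $\log\lambda_m=o(u)$.

G3 includes coefficients with fixed ratios, the case to which the Bickel–Yahav theorem is applied in [1]. If all coordinates have positive prior variance, G1 and G2 imply Assumptions A1–A6 of [1].

### 2.2 The Threshold Rule

With the optimal decision and estimate, the cost equals $\mathsf E[\tau+g_\tau]$, where [1, Section 2.4]

$$
g_n=\min_m\Big\{\sum_{i\ne m}\lambda_i\,p(\mathrm H_i\mid X_{1:n})+\mu_m\,p(\mathrm H_m\mid X_{1:n})\,V_{m,n}\Big\}.
$$

Let $C^\star(u)$ be the infimum over stopping times. Let $C^\circ(u)$ be the cost of the threshold rule

$$
\tau^\circ=\min\{n\ge0:\ g_n\le n+1\}.
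$$

The rule is AO if $C^\circ(u)/C^\star(u)\to1$.

### 2.3 Reduction to a Single Prior

For a single prior $\pi$ we drop the index $m$ and put

$$
\rho(u)=\frac1{2u}\inf_T\mathsf E[T+u^2V_T].
$$

Since $\mathsf EV_n\le K/n$, this function is bounded on $[1,\infty)$.

**Definition 1.** Stopping times $(T_u)$ form a *threshold family* if, as $u\to\infty$,

- **(T1)** $\mathsf E(u^2V_{T_u}-T_u)^+=o(u)$;
- **(T2)** $\sum_{n\ge\eta u}P(T_u>n,\ u^2V_n\le n)\to0$ for every $\eta>0$.

Their normalized cost is $\rho^\circ(u)=\mathsf E[T_u+u^2V_{T_u}]/(2u)\ge\rho(u)$.

**Lemma 1.** *Under G1–G3 there is a threshold family for each $\pi_m$ such that*

$$
\frac{C^\star(u)}{2u}=\sum_mp_m\kappa_m\rho_m(\kappa_mu)+o(1),\qquad
\frac{C^\circ(u)}{2u}=\sum_mp_m\kappa_m\rho^\circ_m(\kappa_mu)+o(1).
$$

The proof is in Appendix A.

## 3. A Necessary and Sufficient Condition

Call a probability measure *flat* if it is Gaussian and its covariance is an orthogonal projection. Point masses are flat.

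**Theorem 1.** *Under G1–G3 the following are equivalent.*

1. *$C^\circ(u)-C^\star(u)=o(u)$.*
2. *For every $m$, $(n\Sigma_{m,n})^2-n\Sigma_{m,n}\to0$ in $P_m$-probability.*
3. *For every $m$, the Lévy–Prokhorov distance from the posterior law of $\sqrt n(\theta-\hat\theta_{m,n})$ to the set of centred flat measures tends to zero in $P_m$-probability.*

*If they hold, then with $n=\lfloor u\rfloor$,*

$$
C^\star(u)=2u\sum_mp_m\kappa_m\,\mathsf E_m\sqrt{nV_{m,n}}+o(u).\tag{1}
$$

*The conditions are necessary for the rule to be AO. They are sufficient if $\liminf_n n\,\mathsf E_mV_{m,n}>0$ for some $m$.*

The threshold rule acts as if the posterior variance decreased at rate $V_n/n$, whereas its true expected rate is $\operatorname{Tr}\Sigma_n^2$. The proof shows that optimality forces these rates to agree, and that only flat posteriors can sustain the agreement. We first introduce the limit objects and four lemmas for a single prior.

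### 3.1 Tangent Posteriors

Embed the partial sums of the data in $S_t=t\theta+W_t$, where $W$ is a Brownian motion. The posterior at time $t$ is proportional to $e^{\theta\cdot S_t-t|\theta|^2/2}\pi(d\theta)$. Put

$$
Y_t=t\Sigma_t,\qquad A_t=\operatorname{Tr}Y_t,\qquad B_t=\operatorname{Tr}Y_t^2 .
$$

The posterior mean is an $L^2$-bounded martingale that converges to $\theta$. It satisfies the filtering equation $d\hat\theta_t=\Sigma_t\,d\hat W_t$, where $\hat W$ is the innovation Brownian motion [15, Chapter 8]. Hence

$$
V_t+\int_0^t\operatorname{Tr}\Sigma_s^2\,ds\ \text{ is a uniformly integrable martingale, and }V_\infty=0.\tag{2}
$$

Let $\mathcal P$ be the set of probability measures $\nu$ on $\mathbb R^K$ with $\int e^{c|z|^2}d\nu<\infty$ for all $c<1/2$. Convergence in $\mathcal P$ means weak convergence of $e^{c|z|^2}\nu$ for every such $c$. This topology is Polish, and a set on which each of these integrals is bounded is relatively compact. For $x>0$ and $b\in\mathbb R^K$ define the probability measure

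$$
\nu_{x,b}(dz)\ \propto\ e^{b\cdot z+(1-x)|z|^2/2}\,\nu(dz).
$$

Its moments are jointly continuous in $(\nu,x,b)$.

Let $\nu^t$ be the posterior law at time $t$ of $z=\sqrt t(\theta-S_t/t)$. Unconditionally $z$ is standard normal. Thus $\mathsf E\int e^{c|z|^2}d\nu^t=(1-2c)^{-K/2}$, and the random measures $\nu^t$ are tight in $\mathcal P$. Also $A_t\le\mathsf E[|z|^2\mid S_t]$, so $\mathsf EA_t\le K$ and all moments of $A_t$ are bounded.

Put $b_x=(S_{xt}-xS_t)/\sqrt t$. In the coordinate $z$, the posterior at time $xt$ is $\nu^t_{x,b_x}$, so

$$
Y_{xt}=x\operatorname{Cov}(\nu^t_{x,b_x}).
$$

Given $\nu^t=\nu$, the path $b$ has the following law. On $[0,1]$ it is a standard Brownian bridge. For $x\ge1$ it equals $(x-1)z+W'_{x-1}$, where $z\sim\nu$ and $W'$ is a Brownian motion. The bridge, $z$ and $W'$ are independent. This law depends continuously on $\nu$, and we use it to attach a path $b$ to any random element of $\mathcal P$.

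**Definition 2.** A *tangent posterior* is a limit in law $\nu$ of $\nu^{t_j}$ along some sequence $t_j\to\infty$. We write

$$
\bar Y_x=x\operatorname{Cov}(\nu_{x,b_x}),\qquad \bar A_x=\operatorname{Tr}\bar Y_x,\qquad \bar B_x=\operatorname{Tr}\bar Y_x^2,
$$

and denote by $k$ the dimension of the affine hull of the support of $\nu$.

Every sequence $t_j\to\infty$ has a subsequence with a tangent posterior. Along it, $(Y_{xt_j})_{x>0}$ converges in law to $\bar Y$, locally uniformly in $x$.

For $x\neq1$, the law of $b_x$ given $\nu$ has a positive density. This gives the following property for any random $\nu$ with its attached path.

**(F)** If a continuous function of $(\nu,x,b)$ vanishes almost surely at $b=b_x$ for each $x$, then almost surely it vanishes for all $x>0$ and $b\in\mathbb R^K$.

### 3.2 Auxiliary Results

**Lemma 2.** *For any threshold family,*

$$
\frac1{2u}\int_0^\infty\mathsf E\min\{1,u^2\operatorname{Tr}\Sigma_t^2\}\,dt\le\rho(u)\le\rho^\circ(u)\le\frac1u\sum_{n\ge1}P\Big(A_n>\frac{n^2}{u^2}\Big)+o(1).\tag{3}
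$$

*For a tangent posterior along $t_j$ and any $a>0$,*

$$
\frac12\int_0^\infty\mathsf E\min\Big\{1,\frac{\bar B_{ax}}{x^2}\Big\}dx\le\liminf_j\rho(at_j)\le\limsup_j\rho^\circ(at_j)\le\int_0^\infty P(\bar A_{ax}\ge x^2)\,dx.\tag{4}
$$

**Lemma 3.** *If $\nu\in\mathcal P$ and $x\operatorname{Tr}\operatorname{Cov}(\nu_{x,b})$ does not depend on $(x,b)$, then $\nu$ is flat. If $\nu$ is flat, then $x\operatorname{Cov}(\nu_{x,b})=\operatorname{Cov}(\nu)$ for all $(x,b)$.*

**Lemma 4.** *If $\rho^\circ-\rho\to0$ for some threshold family, then every tangent posterior satisfies $\bar B_x\le\bar A_x$ almost surely, for each $x>0$.*

**Lemma 5.** *If a tangent posterior satisfies $\bar B_x\le\bar A_x$ almost surely for each $x$, then almost surely $\bar A_x\le k$ for all $x$, and $\bar A_x,\bar B_x\to k$ as $x\to\infty$.*

The proofs are in Appendices B–F.

### 3.3 Proof of Theorem 1

By Lemma 1, Statement 1 holds if and only if $\rho_m^\circ-\rho_m\to0$ for every $m$. It therefore suffices to treat one prior.

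*Statement 2 implies Statements 1 and 3, and (1).* Take any tangent posterior. Each $\bar Y_x$ is a limit in law of $Y_{\lfloor xt_j\rfloor}$ and hence a projection. By (F), $x\operatorname{Cov}(\nu_{x,b})$ is a projection for all $(x,b)$. Its trace is continuous and integer-valued, so it is constant. By Lemma 3, $\nu$ is flat, and tightness gives Statement 3.

Moreover $\bar A_x=\bar B_x=k$ for all $x$, so both ends of (4) equal $\mathsf E\sqrt k$. This is also the limit of $\mathsf E\sqrt{A_{\lfloor t_j\rfloor}}$. Every sequence has a subsequence with a tangent posterior, so Statement 1 and (1) follow.

*Statement 3 implies Statement 2.* All tangent posteriors along integer sequences are flat, and the covariance is continuous on $\mathcal P$.

*Statement 1 implies Statement 2.* By (T1), the term $u^2\mathsf EV_{T_u}$ is at most half of the cost of $T_u$, up to $o(u)$. For fixed $h>1$, using $T_u$ at level $hu$ gives

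$$
\rho(hu)\le\frac{1+h^2}{2h}\,\rho^\circ(u)+o(1)=\cosh(\log h)\,\rho(u)+o(1).
$$

Apply this $N$ times with $h^{1/N}$ in place of $h$. Since $\cosh(N^{-1}\log h)^N\to1$ and $\rho$ is bounded,

$$
\rho(hu)\le\rho(u)+o(1)\qquad\text{for every fixed }h>1.\tag{5}
$$

Take a tangent posterior along $t_j$. Lemmas 4 and 5 apply. As $a\to\infty$, the left end of (4) tends to $\mathsf E\sqrt k$ by dominated convergence. Together with (5), this gives $\liminf_j\rho(at_j)\ge\mathsf E\sqrt k$ for *every* $a>0$. The right end of (4) then gives

$$
\int_0^\infty P(\bar A_{ax}\ge x^2)\,dx\ \ge\ \mathsf E\sqrt k=\int_0^\infty P(k\ge x^2)\,dx .
$$

Since $\bar A\le k$, the two events agree almost surely for almost every $x$. For $l=1,\dots,K$, take $a=l^{-1/2}$ and let $x\uparrow\sqrt l$. This shows $\bar A_1=l$ on $\{k=l\}$, and the same is trivial for $l=0$.

Thus $\bar Y_1$ has rank at most $k$, trace $k$, and $\operatorname{Tr}\bar Y_1^2\le k$. By the equality case of the Cauchy–Schwarz inequality it is a projection. This holds for every tangent posterior, which proves Statement 2.

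*Asymptotic optimality.* Since $C^\star=O(u)$, an AO rule satisfies Statement 1. Conversely, suppose $\mathsf E_mA_n$ stays away from zero. Then so does $\mathsf E_m\sqrt{A_n}$, because $\mathsf E_mA_n^2$ is bounded. By (1), $C^\star$ has exact order $u$, so Statement 1 implies $C^\circ/C^\star\to1$. ∎

## 4. Bounds on the Possible Improvement

When the conditions of Theorem 1 fail, other procedures gain a constant factor along a sequence of coefficients. We now bound the average gain. Define

$$
d_m=\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\mathsf E_mV_{m,n},\qquad
\langle C\rangle_U=\frac1{\log U}\int_1^U\frac{C(u)}{2u}\,\frac{du}u .
$$

The number $d_m\in[0,K]$ is an averaged form of the MMSE dimension of [10].

**Theorem 2.** *Assume G1–G3 and that the limits $d_m$ exist. Then, as $U\to\infty$,*

$$
\sum_mp_m\kappa_m\frac{d_m}{\sqrt K}-o(1)\ \le\ \langle C^\star\rangle_U\ \le\ \langle C^\circ\rangle_U\ \le\ \sum_mp_m\kappa_m\sqrt{d_m}+o(1).
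$$

*Proof.* By Lemma 1 it suffices to treat one prior. For $s\ge0$, direct integration gives $\int_0^U\min\{1,u^2s^2\}u^{-2}du\ge2s-1/U$. Keep only $t\le U$ in the lower bound of (3), and use $\operatorname{Tr}\Sigma_t^2\ge V_t^2/K$. Then

$$
\int_0^U\rho(u)\frac{du}u\ \ge\ \frac1{\sqrt K}\int_0^U\mathsf EV_t\,dt-\frac12 .
$$

The range $u\le1$ contributes at most $V_0/2$ on the left, because one may stop at once. Since $\mathsf EV_t$ is nonincreasing, the integral on the right is $(d+o(1))\log U$.

For the upper bound, integration and Markov's inequality give

$$
\int_1^UP\Big(A_n>\frac{n^2}{u^2}\Big)\frac{du}{u^2}\le\min\Big\{\frac{\mathsf E\sqrt{A_n}}n,\ \frac{KU}{n^2}\Big\}.
$$

The terms with $n>U$ sum to $O(1)$. By the Cauchy–Schwarz inequality, the others sum to at most $(\sqrt d+o(1))\log U$. Now apply (3). ∎

If all $d_m\ge d>0$, no procedure improves on the threshold rule by more than the factor $\sqrt{K/d}$ in this average. If all $d_m=K$, there is no average gain, even for singular priors.

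## 5. Examples

Throughout this section G1–G3 are assumed, and $\mathbb B(\theta,r)$ denotes a ball.

### 5.1 Priors with Tangent Planes

Suppose that for $\pi$-almost every $\theta$ the measures

$$
\pi(\theta+r\,\cdot\,)\big/\pi(\mathbb B(\theta,r))\tag{6}
$$

converge vaguely, as $r\to0$, to a positive multiple of Lebesgue measure on a subspace of dimension $k(\theta)$. By the differentiation theorem for Radon measures [17, Chapter 2], this holds for every countable mixture of priors that have densities on $C^1$ submanifolds of dimensions $0,\dots,K$. The densities need not be continuous.

The measure $\nu^t(dy)$ is proportional to $\omega_t(dy)$, which we define as $e^{-|y|^2/2}$ times the measure (6) with $r=t^{-1/2}$, translated by $z$. The variable $z$ is standard normal and independent of $\theta$. So $\omega_t$ converges vaguely, in law, to a positive multiple of a flat measure of dimension $k(\theta)$.

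For continuous $f,g$ with compact support, the identity $\nu^t(f)\,\omega_t(g)=\nu^t(g)\,\omega_t(f)$ passes to any joint limit. Hence every tangent posterior is this flat measure. If all priors are of this type, Theorem 1 gives

$$
\lim_{u\to\infty}\frac{C^\circ(u)}{2u}=\lim_{u\to\infty}\frac{C^\star(u)}{2u}=\sum_mp_m\kappa_m\,\mathsf E_m\sqrt{k(\theta)},\qquad d_m=\mathsf E_mk(\theta).
$$

The rule is AO whenever this limit is positive.

Priors with densities on manifolds of dimension $d_m$ attain the upper bound of Theorem 2. Spike-and-slab priors, with weight $d_m/K$ on a density and the rest on an atom, attain the lower bound for every $d_m\in[0,K]$.

### 5.2 Fractal Priors

Suppose that for some $c>0$ and some non-integer $s$,

$$
c\,r^s\le\pi(\mathbb B(\theta,r))\le c^{-1}r^s\qquad(\theta\in\operatorname{supp}\pi,\ 0<r\le1).
$$

On $\mathbb B(z,1)$ the weight $e^{-|y|^2/2}$ varies by a factor of at most $e^{2|z|+1}$. For $t\ge1$ and $r\le1$, the ratio

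$$
\nu^t(\mathbb B(z,r))\big/\nu^t(\mathbb B(z,1))
$$

is therefore within a factor $c^{-2}e^{2|z|+1}$ of $r^s$.

Assume that a tangent posterior $\nu$ is almost surely flat. With $z\sim\nu$, spheres centred at $z$ are $\nu$-null and balls centred at $z$ have positive mass, so these bounds pass to the limit. For a flat measure, however, the ratio has exact order $r^k$ with $k$ an integer. This is a contradiction.

Hence, if one hypothesis has such a prior, Theorem 1 gives

$$
\limsup_{u\to\infty}C^\circ(u)/C^\star(u)>1 .
$$

For instance, take $K=1$, let $\pi_1$ be the Cantor distribution on $[0,1]$, and let $\pi_2$ be uniform on $[2,3]$. Assumptions A1–A6 of [1] hold, but the threshold rule is not AO.

Integer dimension does not restore optimality. The product of two Cantor measures with $s=1/2$ has dimension one. Its posterior is a product measure, so Statement 2 fails for it as well.

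## 6. Conclusions

In the separated Gaussian shift-in-mean model, the threshold rule has excess cost $o(u)$ exactly when the posteriors are asymptotically flat. The optimality theorem of [1] thus extends to priors on manifolds and to sparse priors, but not to all priors that its listed assumptions allow.

The proof of necessity uses compactness and gives no numerical value for the loss under the Cantor prior. Each bound in Theorem 2 is attained, but we do not claim that a single prior attains their ratio. Non-Gaussian likelihoods and the problem with explicit error constraints are not treated here.

## Appendix A. Proof of Lemma 1

By G3 we can choose integers $n_0=o(u)$ such that $n_0/\log\lambda_m\to\infty$ and $n_0\lambda_m/(u^2\log u)\to\infty$ for all $m$.

Fix $m$ and let $q_n=1-p(\mathrm H_m\mid X_{1:n})$. By G2, the test that selects the support nearest to the sample mean errs with probability $O(e^{-cn})$ for some $c>0$. Therefore

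$$
p_m\mathsf E_mq_n=\mathsf E[q_n(1-q_n)]\le\mathsf E\min\{q_n,1-q_n\}=O(e^{-cn}).
$$

The definition of $g_n$ gives

$$
(1-q_n)\min\{\lambda_m,\mu_mV_{m,n}\}\le g_n\le\mu_mV_{m,n}+q_n\max_i\lambda_i ,
$$

and hence

$$
|g_n-\mu_mV_{m,n}|\le q_n\max_i\lambda_i+(\mu_mV_{m,n}-\lambda_m)^+.
$$

By Jensen's inequality, the last term has expectation at most $\mathsf E(\mu_m|z|^2/n-\lambda_m)^+=O(\mu_me^{-n\lambda_m/(4\mu_m)})$, where $z$ is standard normal. Summing over $n$ yields

$$
\mathsf E_m\sum_{n\ge n_0}|g_n-\mu_mV_{m,n}|\to0.\tag{7}
$$

So, uniformly over stopping times $T\ge n_0$,

$$
\mathsf E[T+g_T]=\sum_mp_m\mathsf E_m[T+\mu_mV_{m,T}]+o(1).\tag{8}
$$

*The optimal cost.* The process $g_n$ is a minimum of nonnegative supermartingales and hence a supermartingale. Replacing $\tau$ by $\max\{\tau,n_0\}$ thus raises the cost by at most $n_0$. With (8), this proves the lower bound for $C^\star$.

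For the upper bound, take for each $\pi_m$ a stopping time whose cost at level $\kappa_mu$ is within one of the infimum. Clip it to $[n_0,\lceil u^2\rceil]$, which adds $O(n_0)$ to its cost. At time $n_0$, select one of these stopping times by the nearest-support test. Under $\mathrm H_m$, a wrong selection has conditional expected cost at most $\lceil u^2\rceil+\mu_mV_{m,n_0}$. By the Cauchy–Schwarz inequality it contributes $O(u^2e^{-cn_0/2})=o(1)$.

*The threshold rule.* Let $T=\max\{\tau^\circ,n_0\}$. On $\{\tau^\circ<n_0\}$ we have $g_{\tau^\circ}\le n_0$, and so $\mathsf E[g_{n_0};\tau^\circ<n_0]\le n_0$. Hence the cost of $T$ is $C^\circ+O(n_0)$, and $\mathsf E(g_T-T)^+\le n_0+1$.

Under $\mathrm H_m$, index $T$ by $\kappa_mu$. Then (8) gives the formula for $C^\circ$, and (7) gives (T1). For $n\ge n_0$, the conditions $T>n$ and $\mu_mV_{m,n}\le n$ force $|g_n-\mu_mV_{m,n}|>1$. So (7) also gives (T2). ∎

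## Appendix B. Proof of Lemma 2

By (2), every stopping time satisfies

$$
\mathsf E[T+u^2V_T]=\mathsf E\Big[\int_0^Tdt+\int_T^\infty u^2\operatorname{Tr}\Sigma_t^2\,dt\Big].
$$

This proves the lower bound in (3).

By (T1), $\rho^\circ(u)\le\mathsf ET_u/u+o(1)$. By (T2), for each $\eta>0$,

$$
\mathsf ET_u\le\eta u+1+\sum_{n\ge1}P(u^2V_n>n)+o(1).
$$

This proves the upper bound in (3).

For (4), put $u=at_j$. In the lower bound, substitute $t=ux$ and apply Fatou's lemma. The normalized sum in (3) is at most $\int_0^\infty P(A_{\lceil ux\rceil}\ge x^2)\,dx$, and the integrand is bounded by $\min\{1,K/x^2\}$. The portmanteau theorem and the reverse Fatou lemma complete the proof. ∎

## Appendix C. Proof of Lemma 3

The Hessian of $H(b)=\log\int e^{b\cdot z}d\nu$ is $\operatorname{Cov}(\nu_{1,b})$. By assumption $H$ has constant Laplacian, so the entries of its Hessian are harmonic. They are bounded, because the Hessian is positive semidefinite with constant trace. By Liouville's theorem they are constant, and $\nu$ is Gaussian.

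Since $\nu\in\mathcal P$, the eigenvalues $y_i$ of its covariance are at most one. The eigenvalues of $x\operatorname{Cov}(\nu_{x,b})$ are

$$
\frac{xy_i}{1+(x-1)y_i},
$$

with the same eigenvectors. The derivative of their sum at $x=1$ is $\sum_iy_i(1-y_i)$. It vanishes, so every $y_i$ is $0$ or $1$. The same formula proves the second assertion. ∎

## Appendix D. The Mean Parametrization

Fix $\nu\in\mathcal P$. Let $\mathcal D$ be the relative interior of the convex hull of its support, and let $\mathcal L$ be the parallel subspace. The measure $\nu_{x,b}$ depends only on the component of $b$ in $\mathcal L$.

The mean map of a minimal regular exponential family is a diffeomorphism onto the interior of its convex support [16, Theorem 3.6]. So for each $x>0$ and $\xi\in\mathcal D$ there is exactly one $b\in\mathcal L$ for which $\nu_{x,b}$ has mean $\xi$. By the implicit function theorem, this $b$ is smooth in $(x,\xi)$. Denote the corresponding covariance by $\Gamma(x,\xi)$, and put

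$$
\Phi_x(\xi)=\sup_b\Big\{b\cdot\xi-\log\int e^{b\cdot z+(1-x)|z|^2/2}\,d\nu\Big\}.
$$

The supremum is attained when $\nu_{x,b}$ has mean $\xi$. The function $\Phi$ is convex in $\xi$. It is concave in $x$, because the expression in braces is jointly concave in $(x,b)$. The envelope theorem gives

$$
\partial_x\Phi_x(\xi)=\tfrac12\big(\operatorname{Tr}\Gamma(x,\xi)+|\xi|^2\big).\tag{9}
$$

Consequently

$$
\operatorname{Tr}\Gamma(x,\xi)\ \text{ is nonincreasing in }x.\tag{10}
$$

## Appendix E. Proof of Lemma 4

It suffices to treat $x=1$, since $t_j$ may be replaced by $xt_j$. We may also take the $t_j$ to be integers, since $Y_{\lfloor t_j\rfloor}$ and $Y_{t_j}$ have the same limit law. Suppose $P(\bar B_1>\bar A_1)>0$. We show that, with probability bounded away from zero, the rule stops where further sampling pays.

**Step 1: choice of the scale.** Let $\xi_1$ be the mean of $\nu$. If $\bar B_1>\bar A_1$, then $\bar A_1>0$. By continuity there is a rational $h\in(0,1/2)$ with $\operatorname{Tr}\Gamma(x,\xi_1)^2>\bar A_1/(1-h)$ on $[1-h,1]$. Hence, for some rational $a>0$,

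$$
1-h<a^2\bar A_1<1,\qquad a^2\operatorname{Tr}\Gamma(x,\xi_1)^2>1\quad\text{on }[1-h,1].\tag{11}
$$

Fix a pair $(a,h)$ for which (11) has outer probability $p>0$, and fix $0<\eta<p/8$. Write $t=t_j$, $u=at$ and $T=T_u$. Define

$$
v_x=a^2\operatorname{Tr}\operatorname{Cov}(\nu_{x,b_x}),\qquad w_x=a^2\operatorname{Tr}\big[\operatorname{Cov}(\nu_{x,b_x})^2\big].
$$

With $\nu^t$ in place of $\nu$, these are $u^2V_{xt}/t$ and $u^2\operatorname{Tr}\Sigma_{xt}^2$.

**Step 2: early times.** The process $V$ is a nonnegative supermartingale. Optional stopping at $T$, together with (T1), gives

$$
P(T\le\eta t,\ v_1>\tfrac12)\le\tfrac2t\,\mathsf E[u^2V_T;\,T\le\eta t]\le2\eta+o(1).
$$

Optional stopping at the first $x\ge\eta$ with $v_x\le3\eta$ gives

$$
P\big(\min_{[\eta,1]}v<3\eta,\ v_1>\tfrac12\big)\le6\eta .
$$

Pass to a subsequence along which $(\nu^t,b,\mathbf 1_{\{T>\eta t\}})$ converges in law to $(\nu,b,\chi)$. Both events above are open, so both bounds hold in the limit. Since $8\eta<p$ and (11) implies $v_1>1/2$, the following hold together with positive outer probability:

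$$
\text{(11)},\qquad\chi=1,\qquad v_x\ge3\eta\ \text{ on }[\eta,1].\tag{12}
$$

**Step 3: a path to a bad stopping point.** For $\varepsilon>0$, let $O_\varepsilon$ be the open set of pairs $(\nu,b|_{[\eta,1]})$ such that

$$
v_x>x+\varepsilon\ \text{ on }[\eta,1-h],\qquad v_1<1,\qquad 1+\varepsilon<w_x<1/\varepsilon\ \text{ on }[1-h,1].
$$

Let $Q_\varepsilon(\nu,b')$ be the probability of $O_\varepsilon$ under the Brownian bridge from $(\eta,b')$ to $(1,0)$. By Fatou's lemma, $Q_\varepsilon$ is lower semicontinuous. We claim that (12) implies $Q_\varepsilon(\nu,b_\eta)>0$ for small $\varepsilon$.

Let $\xi_x$ be the mean of $\nu_{x,b_x}$. By (10) and (12), $a^2\operatorname{Tr}\Gamma(\eta,\xi_x)\ge3\eta$ for all $x\in[\eta,1]$. By uniform continuity there is $\delta\in(0,\eta]$ such that

$$
a^2\operatorname{Tr}\Gamma(x',\xi_x)>2\eta\qquad\text{for }x'\in[\eta,\eta+\delta],\ x\in[\eta,1].
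$$

Construct a new path of means. It runs through the whole curve $(\xi_x)_{\eta\le x\le1}$ during $[\eta,\eta+\delta]$ and then stays at $\xi_1$. By Appendix D it is induced by a continuous path from $b_\eta$ to $0$, where the component orthogonal to $\mathcal L$ is interpolated linearly. Along the new path:

- on $[\eta,\eta+\delta]$ we have $v_x>2\eta\ge x$;
- on $[\eta+\delta,1-h]$, (10) and (11) give $v_x\ge v_1>1-h\ge x$;
- on $[1-h,1]$, (11) gives $w_x>1$, and also $v_1<1$.

So this path lies in $O_\varepsilon$ for small $\varepsilon$. The Brownian bridge has full support, which proves the claim.

Consequently $\mathsf E[\chi\,Q_\varepsilon(\nu,b_\eta)]>0$ for some fixed $\varepsilon$. The event $\{T>\eta t\}$ is determined by $S_t$ and $b|_{[0,\eta]}$. Given these, $b|_{[\eta,1]}$ is the bridge from $b_\eta$ to $0$. By lower semicontinuity,

$$
\liminf_jP(T>\eta t,\ O_\varepsilon)=\liminf_j\mathsf E\big[\mathbf 1_{\{T>\eta t\}}Q_\varepsilon(\nu^t,b_\eta)\big]>0 .
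$$

**Step 4: improving the rule.** On $O_\varepsilon$, stopping in $(\eta t,(1-h)t]$ would give $u^2V_T-T>\varepsilon t$. By (T1), this has vanishing probability. On $O_\varepsilon$ we also have $u^2V_t<t$, so $T>t$ has vanishing probability there by (T2). Hence the event

$$
G=\{1+\varepsilon<u^2\operatorname{Tr}\Sigma_T^2<1/\varepsilon\},
$$

which is observable at time $T$, has probability bounded away from zero.

On $G$, take $l=\lfloor\varepsilon^{3/2}u/2\rfloor$ further samples. The best linear update has error covariance $\Sigma_T(I+l\Sigma_T)^{-1}$, and $l\|\Sigma_T\|\le\varepsilon/2$ on $G$. The conditional expected cost therefore falls by at least

$$
u^2\operatorname{Tr}\big[l\Sigma_T^2(I+l\Sigma_T)^{-1}\big]-l\ \ge\ l\Big(\frac{1+\varepsilon}{1+\varepsilon/2}-1\Big).
$$

This gain is of order $u$, which contradicts $\rho^\circ-\rho\to0$. ∎

## Appendix F. Proof of Lemma 5

**Step 1: the trace converges.** By (F), the assumed inequality holds at all $(x,b)$. The covariances have rank at most $k$, so $\bar A^2\le k\bar B\le k\bar A$ at all these points. Hence

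$$
x\operatorname{Tr}\Gamma(x,\xi)\le k\qquad(x>0,\ \xi\in\mathcal D).\tag{13}
$$

Given $\nu$, the process $(b_{1+s})_{s\ge0}$ is the observation process for the prior $\nu$. By (2), $\bar A_x-\int_1^x(\bar A_s-\bar B_s)\,ds/s$ is a martingale for $x\ge1$. So $\bar A_x$ is a bounded submartingale and converges almost surely. It remains to show that its limit is $k$. The limit of $\bar B_x$ then follows from $\bar A^2\le k\bar B\le k\bar A$.

**Step 2: late posteriors are flat.** Let $\nu^{(x)}$ be the image of $\nu_{x,b_x}$ under $z\mapsto\sqrt x(z-b_x/x)$. Its covariance is $\bar Y_x$. It is the tangent posterior along $xt_j$, and its covariance process has the law of $(\bar Y_{xs})_{s>0}$.

The family $(\nu^{(x)})$ is tight, being made of limits of a tight family. By Step 1, any limit in law as $x\to\infty$ has a constant trace process. By (F) and Lemma 3, every such limit is flat.

**Step 3: a convexity bound.** Put $\Lambda_x(\xi)=\Phi_x(\xi)-x|\xi|^2/2$. By (9) and (13), $0\le\partial_x\Lambda_x\le K/(2x)$. For $\xi,\xi'\in\mathcal D$, let $v=\xi'-\xi$ and

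$$
L_i=\Lambda_{4^i}(\xi+2^{-i}v)-\Lambda_{4^i}(\xi).
$$

The derivative bound and then the midpoint convexity of $\Phi_{4^i}$ give

$$
L_{i+1}\le K\log2+\Lambda_{4^i}(\xi+2^{-i-1}v)-\Lambda_{4^i}(\xi)\le K\log2+\tfrac12L_i+\tfrac18|v|^2 .
$$

Since $\Phi_1\ge0$, we have $L_0\le\Phi_1(\xi')+|\xi|^2/2$. Hence, for all $i\ge0$,

$$
L_i\le\Phi_1(\xi')+\tfrac12|\xi|^2+2K\log2+\tfrac14|v|^2.\tag{14}
$$

**Step 4: no direction is lost.** Fix $b'\in\mathbb Q^K$ and let $\xi'$ be the mean of $\nu_{1,b'}$. Take $x=4^i$ and let $\xi$ be the mean of $\nu_{x,b_x}$. For $\zeta\in\mathbb R^K$, insert $b=b_x+\sqrt x\,\zeta$ in the supremum that defines $\Phi_x(\xi+v/\sqrt x)$. This gives

$$
\zeta\cdot v-\log\int e^{\sqrt x\,\zeta\cdot(z-\xi)}\,d\nu_{x,b_x}\ \le\ L_i+\tfrac12|v|^2+v\cdot\sqrt x\,(\xi-b_x/x).\tag{15}
$$

The posterior mean $\xi$ converges as $x\to\infty$. The vector $\sqrt x(\xi-b_x/x)$ is the mean of $\nu^{(x)}$ and is therefore tight. By (14), the right side of (15) is bounded above by a tight sequence that does not depend on $\zeta$.

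Take any joint limit in law of $\nu^{(x)}$, $v$ and this bound. By Step 2, the left side of (15) becomes $\zeta\cdot v-\zeta^\top\Pi\zeta/2$, where the projection $\Pi$ is the limit of $\bar Y_x$. This expression is bounded above in $\zeta$ only if $\Pi v=v$. Therefore $(I-\bar Y_x)(\xi'-\xi)\to0$ in probability along $x=4^i$.

Subtract these relations for two choices of $b'$. The resulting differences of means span $\mathcal L$, and $\bar Y_x$ vanishes on $\mathcal L^\perp$. Hence $\bar Y_{4^i}$ converges in probability to the projection onto $\mathcal L$, and the limit of $\bar A_x$ is $k$. ∎
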